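# Strongly Log-Concave Sampling Needs Ω(√κ) Passes over the Data in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of $N$ smooth, strongly convex functions with condition number $\kappa$ can be minimized with $\tilde O(N+\sqrt{N\kappa})$ component gradients. We show that this rate is impossible for sampling. If $\kappa$ exceeds an absolute constant and the dimension satisfies $d/\log^{15}d\ge (N\kappa)^5$, then every randomized sampler with total variation error at most $1/20$ needs $\Omega(N\sqrt\kappa)$ expected component queries in the worst case. The bound holds with a known mode, a warm start and nearly equal component Hessians. It also holds when a query returns all derivatives of a component, or minimizes that component plus any convex function. It therefore covers mini-batching, variance reduction and gradient tracking on any network. We also show that sampling needs $\Omega(\min\{\sqrt\kappa,d^{1/4}\})$ calls to such a minimization oracle for the whole potential, once $\kappa$ and $d$ exceed absolute constants.

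**Keywords:** decentralized Bayesian learning, gradient tracking, mini-batch gradients, log-concave sampling, lower bounds

## 1. Introduction

Decentralized Langevin methods let a network of agents sample a posterior without pooling their data (Parayil et al., 2020; Gürbüzbalaban et al., 2021). Our starting point is the analysis of GT-DULA (Source), which adds two devices from optimization: mini-batch gradients and gradient tracking. That analysis bounds the KL divergence under a log-Sobolev inequality. It leaves open how far such devices can reduce the number of times the data must be read.

In optimization the savings are large. For $N$ components with condition number $\kappa$, accelerated gradient descent uses $\tilde O(N\sqrt\kappa)$ component gradients. Variance reduction lowers this to the optimal $\tilde O(N+\sqrt{N\kappa})$ (Allen-Zhu, 2017; Woodworth and Srebro, 2016), and it can be combined with gradient tracking (Li et al., 2022). If the component Hessians differ by at most the strong convexity constant, $\tilde O(N+\sqrt\kappa)$ gradients suffice (Kovalev et al., 2022).

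For sampling, finite-sum methods reach $\tilde O(N+\kappa\sqrt{Nd})$ in dimension $d$ (Lee et al., 2021; Chen et al., 2026a). With full gradients, the rate $\tilde O(\sqrt\kappa\,d^{1/4})$ is known from a warm start (Chen et al., 2026b). At the price of a linear dependence on $\kappa$, the power of $d$ can be made arbitrarily small (OpenAI, 2026; Guo et al., 2026). One might therefore hope for a sampler of cost $(N+\sqrt{N\kappa})\,d^{o(1)}$.

Known lower bounds do not exclude this. Chewi et al. (2024) prove $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$, and Zhou and Suzuki (2026) prove $\exp(\Omega(\log^{1/3}d))$ at $\kappa=2$. Neither bound grows with $N$. The negative results on subsampling MCMC (Nagapetyan et al., 2017; Johndrow et al., 2020; Pillai et al., 2024) concern particular families of chains. As Pillai et al. point out, they show only a cost linear in the size of the data.

Our contributions are the following.

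- In dimension polynomial in $N\kappa$, and for $\kappa$ above an absolute constant, sampling needs $\Omega(N\sqrt\kappa)$ component queries (Theorems 1 and 2). To our knowledge, this is the first polynomial separation of sampling from optimization for smooth, strongly convex potentials in polynomial dimension.
- The same bound holds for all decentralized protocols, however much they communicate (Corollary 3).
- Even an exact convex minimization oracle for the whole potential must be called $\Omega(\min\{\sqrt\kappa,d^{1/4}\})$ times, for $\kappa$ and $d$ above absolute constants (Theorem 4).

The hard potential confines each coordinate by a steep wall. One wall, at a hidden coordinate, retreats by one unit wherever the point looks like a posterior sample. The retreat is gradual enough to preserve convexity. A sample-like point touches only an $O(1/\sqrt\kappa)$ fraction of the walls, so finding the hidden wall takes $\Omega(\sqrt\kappa)$ well-separated points of this kind. Each component also carries a faint random field, which is unusually large at posterior samples. An algorithm cannot find a point where that field is large without querying the component nearby. Each new sample-like point thus costs a full pass over the data.

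Random Gaussian fields, smooth gates on their values and a second-moment analysis of the target also appear in Zhou and Suzuki (2026), the closest earlier work. Their polynomial bound, $\Omega(\kappa)$, hides mass in caps and needs non-log-concave targets. Our features are a smooth version of the random binning features of Rahimi and Recht (2007), and we treat the warm start by planting (Achlioptas and Coja-Oghlan, 2008). The retreating wall and the multiplication of the cost by $N$ are the new ingredients.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $p(f)=\int f\,dp$. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Problem Formulation

The goal is to sample from

$$p^*(w)\propto e^{-E(w)},\qquad E=\frac1N\sum_{j=1}^N E_j,\qquad w\in\mathbb R^d. \tag{1}$$

We choose the unit of length so that the strong convexity constant is $\mu=1/2$.

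**Assumption 1.** Each $E_j$ is infinitely differentiable, and $\mu I\preceq\nabla^2E_j\preceq\kappa\mu I$.

**Assumption 2.** For all $j,j'$ and $w$, we have $\nabla E_j(0)=0$ and $\|\nabla^2E_j(w)-\nabla^2E_{j'}(w)\|\le\mu$.

**Assumption 3.** The algorithm receives one draw $w^0$ from a distribution $p_0\le 2p^*$.

An instance $(E_1,\dots,E_N,p_0)$ satisfying these assumptions is *admissible*. Assumptions 2 and 3 only help the algorithm, so our lower bounds also hold without them. By the Bakry–Émery criterion, every admissible target satisfies a log-Sobolev inequality.

In a *call*, the algorithm chooses an index $j$ and a proper closed convex function $R$. It receives the *answer point*

$$x=\arg\min_w\{E_j(w)+R(w)\}, \tag{2}$$

together with the value and all derivatives of $E_j$ at $x$. If $R$ is the convex indicator of a point, this is an ordinary derivative query. Quadratic and linear $R$ give proximal and dual queries. The algorithm may be randomized and adaptive, and its other computation is free.

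Let $\varphi(t)=\min\{1,\max\{t,0\}\}$. The *error* of an output $X\in\mathbb R^d$ is

$$\max_{1\le l\le d}\big|\mathbb E[\varphi(X_l)]-p^*(\varphi(w_l))\big|. \tag{3}$$

An algorithm is *accurate* if its error is at most $1/20$ on every admissible instance. This concerns only one-dimensional marginals. It follows from total variation or Wasserstein error at most $1/20$. By Pinsker's inequality, it also follows from KL divergence at most $1/200$.

**Condition 1.** The parameters $N\ge1$, $Q\ge1$, $\kappa$ and $d$ satisfy

$$d\ge\kappa\ge\kappa_0,\qquad \frac{d}{\log^{15}d}\ \ge\ N^2\kappa^{7/2}Q^3, \tag{4}$$

where $\kappa_0$ is a sufficiently large absolute constant.

## 3. Main Results

Throughout, $c=10^{-5}$. We have not optimized the constants.

**Theorem 1.** *Suppose Condition 1 holds. For every accurate algorithm there is an admissible instance on which, with probability at least $1/25$, the algorithm either makes more than $Q$ calls in total or makes more than $c\sqrt\kappa$ calls to every one of the $N$ components.*

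Thus, within the budget $Q$, work on the other components cannot replace the calls to any single one.

**Theorem 2.** *Let $d\ge\kappa\ge\kappa_0$ and $d/\log^{15}d\ge(N\kappa)^5$. Every accurate algorithm makes at least $cN\sqrt\kappa/25$ calls in expectation on some admissible instance.*

Under the same Hessian bounds, an unknown mode can be found with $\tilde O(N+\sqrt\kappa)$ gradients by applying Kovalev et al. (2022) to $E=E_1+(E-E_1)$. At $\kappa=N^2$, the mode therefore costs $\tilde O(N)$ while a sample costs $\Omega(N^2)$.

**Corollary 3.** *Distribute the components among $n$ agents, with $M_i$ components at agent $i$ and $N=\sum_iM_i$. Consider a protocol, on any graph and with unlimited communication, whose only access to the data is that each agent $i$ evaluates $K$ mini-batch gradients of size $m_i$. Suppose that on every admissible instance its output has KL divergence at most $1/200$ from $p^*$. Under the hypotheses of Theorem 2,*

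$$K\sum_i m_i\ >\ c\sqrt\kappa\,\sum_iM_i. \tag{5}$$

This applies to GT-DULA with any step sizes, whether the output is one agent's iterate or the network average.

**Theorem 4.** *There are absolute constants $c_1,C_1>0$ such that the following holds for $N=1$, $\kappa\ge\kappa_0$ and $d\ge C_1\kappa_0^2$. Every accurate algorithm makes at least $c_1\min\{\s\kappa^{1/2},d^{1/4}\}$ calls in expectation on some admissible instance.*

Here a single call solves any convex composite minimization problem involving the whole potential. Theorem 4 therefore rules out a reduction of log-concave sampling to subpolynomially many such problems.

## 4. The Hard Posteriors

Assume Condition 1 and set

$$\rho=\frac5{\sqrt\kappa},\quad \delta=\frac1{\sqrt{\kappa Q\log d}},\quad \ell=\delta\sqrt d,\quad \tau=\frac{\kappa^{1/4}\log^3d}{\delta},\quad k=\lceil40\log d\rceil. \tag{6}$$

We write $o(1)$ for quantities that tend to zero as $\kappa\to\infty$, uniformly under Condition 1. From (4), for large $\kappa_0$,

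$$1\le\ell\le\sqrt d,\qquad N\tau^2\le d/2,\qquad NQ(\log d+2)\le d/2. \tag{7}$$

**Walls.** Fix a smooth nondecreasing function $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $h'\le2$. Let $b(t)=\int_{-\infty}^th$. Define

$$U(w)=\frac{\|w\|^2}2+\sum_{l=1}^d b(w_l/\rho),\qquad S(w)=\sum_{l=1}^d h(w_l/\rho+2). \tag{8}$$

Note that $S(w)$ is at least the number of coordinates with $w_l\ge-\rho$.

**Fields.** Fix a smooth $q\ge0$, supported in $[-1,1]$, with $\sum_{m\in\mathbb Z}q(t-m)^2=1$ for all $t$. For $u\in\{\pm1\}^d$ and integers $|m|\le2d+1$, put

$$\psi_{u,m}(w)=2^{-d/2}\,q\big(\langle u,w\rangle/\ell-m\big).$$

The vector $\psi(w)$ has norm at most one, and exactly one if $\|w\|\le2\sqrt d$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $[1/4,3]$ and equals one on $[1/2,2]$. Define

$$\Psi(w)=\zeta(\|w\|^2/d)\,\psi(w)^{\otimes k},\qquad g_j(w)=\langle\xi_j,\Psi(w)\rangle, \tag{9}$$

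where $\xi=(\xi_1,\dots,\xi_N)$ consists of independent standard Gaussian vectors. Then $\|\Psi\|\le1$, with equality on the shell $\mathcal S=\{w: d/2\le\|w\|^2\le2d\}$.

**Gate.** Let

$$W(w)=\frac{S(w)}{8\rho d}+\sum_{j=1}^N d^{\,2-4g_j(w)/\tau},\qquad \Gamma(w)=h\big(2-W(w)\big). \tag{10}$$

The definition gives two implications:

$$S\le4\rho d\ \text{ and }\ \min_jg_j\ge3\tau/4\quad\Longrightarrow\quad\Gamma=1, \tag{11}$$

$$W\le2\quad\Longrightarrow\quad S\le16\rho d\ \text{ and }\ \min_jg_j\ge\tau/4. \tag{12}$$

**Instances.** For a hidden coordinate $a\in\{1,\dots,d\}$, set

$$U_a(w)=U(w)-b(w_a/\rho)+b\big((w_a-\Gamma(w))/\rho\big),\qquad E^a_j=U_a-N\tau g_j. \tag{13}$$

Let $p_a^*$ be the corresponding target. The *reference components* are $E_j^0=U-N\tau g_j$.

Let $V_a$ be $U_a$ with $\Gamma$ replaced by the constant $1$, so that $V_a\le U_a\le U$. The measures $\nu_0\propto e^{-U}$ and $\nu_a\propto e^{-V_a}$ are product measures and do not depend on $\xi$. Finally, put

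$$\Lambda(w)=\exp\Big(\tau\sum_jg_j(w)-\frac{N\tau^2}2\Big),\qquad Z=\nu_0(\Lambda 1_{\mathcal S}),\qquad p_0=\frac{\Lambda1_{\mathcal S}}{Z}\,\nu_0. \tag{14}$$

The initial law $p_0$ does not depend on $a$.

## 5. Conclusion

In high dimension, no use of mini-batches, stored gradients or gradient tracking can bring the worst-case cost of log-concave sampling below order $\sqrt\kappa$ passes over the data.

We do not prove a matching upper bound. For every fixed $\eta>0$, Guo et al. (2026) give a sampler using $O_\eta(N\kappa(d+\kappa)^\eta)$ calls. In polynomial dimension this matches our power of $N$, but not our power of $\kappa$. Some growth of the dimension is necessary, since $\tilde O(N+\kappa\sqrt{Nd})$ is below $N\sqrt\kappa$ when $\kappa$ is large and $\kappa d\ll N$. We do not expect the exponent $5$ in Theorem 2 to be optimal. Our instances are worst-case constructions, and particular statistical models may be easier.

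## Proofs of Theorems

### Proof of Theorem 1

Call a run *cheap* if it makes at most $Q$ calls in total and at most $c\sqrt\kappa$ calls to at least one component. Modify the algorithm so that it stops, with output $0$, just before any call that would make its run not cheap. The modified algorithm is cheap on every input. We show that its error exceeds $0.09$ on some admissible instance. The modification changes each expectation in (3) by at most the probability of stopping. That probability must then exceed $0.09-0.05=1/25$, which proves the theorem.

Draw $\xi$, then $w^0\sim p_0$, and independently draw a uniform coordinate $A$. On the event $\mathcal G$ of Lemma 6, run the modified algorithm twice, with the same $w^0$ and the same internal randomness. The *true run* uses the components $E_j^A$ and outputs $X$. The *reference run* uses the components $E_j^0$ and outputs $X^0$. Off $\mathcal G$, put $X=X^0=0$. The reference run is independent of $A$.

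First, we identify when the two runs agree. Call an answer point $x$ of the reference run *open* if $W(x)\le2$. Define the set of exposed coordinates

$$\mathcal X=\bigcup_{x\ \mathrm{open}}\{l:x_l\ge0\}. \tag{15}$$

Suppose $A\notin\mathcal X$, and let $x$ be the answer point of a reference call $(j,R)$. Then $W(x)>2$ or $x_A<0$. In the first case $\Gamma$ vanishes near $x$. In the second case both wall terms in (13) vanish near $x$. Either way, $E_j^A=E_j^0$ on a neighborhood of $x$.

Hence $x$ is a local minimizer of the strongly convex function $E_j^A+R$, and so it is the unique minimizer. The true call therefore returns the same point and the same derivatives. By induction over the calls,

$$A\notin\mathcal X\quad\Longrightarrow\quad X=X^0. \tag{16}$$

Next, we bound $|\mathcal X|$ on the event of Lemma 8. Since the run is cheap, some component $j$ is called at most $c\sqrt\kappa$ times. By (12) and Lemma 8, every open point lies within $8\ell$ of $w^0$ or of the answer point of a call to $j$. The open points can thus be divided into at most $c\sqrt\kappa+1$ groups, each of diameter at most $16\ell$.

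Choose a representative $y$ in each nonempty group. By (12), $y$ has at most $16\rho d$ coordinates with $y_l\ge-\rho$. For any other $x$ in the group, each coordinate with $x_l\ge0$ and $y_l<-\rho$ contributes more than $\rho^2$ to $\|x-y\|^2$. There are at most $(16\ell/\rho)^2$ such coordinates. As there are at most $Q$ open points,

$$\frac{|\mathcal X|}{d}\le16\rho\,(c\sqrt\kappa+1)+\frac{256\,Q\ell^2}{\rho^2d}=80c+\frac{80}{\sqrt\kappa}+\frac{256}{25\log d}. \tag{17}$$

The event of Lemma 8 has probability $1-o(1)$, and $A$ is uniform and independent of $\mathcal X$. Hence (16) and (17) give

$$\mathbb P(X\ne X^0)\le80c+o(1). \tag{18}$$

Finally, consider the statistic

$$T_a(w)=\varphi(w_a)-\frac1d\sum_{l=1}^d\varphi(w_l)\ \in[-1,1].$$

Independence gives $\mathbb E[T_A(X^0)]=0$. By (18), it follows that $\mathbb E[T_A(X)]\le160c+o(1)$.

Under $\nu_a$, the coordinate $w_a$ converges in law, as $\rho\to0$, to a standard Gaussian conditioned on $(-\infty,1]$. Every other coordinate is positive with probability $O(\rho)$, by (26) below. Therefore

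$$\nu_a(T_a)=\frac{1-e^{-1/2}}{\int_{-\infty}^1e^{-t^2/2}\,dt}+o(1)\ \ge\ 0.186-o(1). \tag{19}$$

By Lemma 7, $\mathbb E[p_A^*(T_A)]\ge0.186-o(1)$ as well.

Let $\mathrm{err}(\xi,a)\in[0,1]$ be the error (3) of $X$, conditional on $\xi$ and $A=a$. From the form of $T_a$,

$$2\,\mathbb E[\mathrm{err}(\xi,A)]\ \ge\ \mathbb E[p_A^*(T_A)]-\mathbb E[T_A(X)]\ \ge\ 0.184-o(1). \tag{20}$$

By Lemmas 6 and 7, with probability $1-o(1)$ the event $\mathcal G$ holds and the instance is admissible. For large $\kappa_0$, some such instance has error greater than $0.09$. ■

### Proof of Theorem 2

Take $Q=N\sqrt\kappa$, so that (4) becomes the stated condition on $d$. In either alternative of Theorem 1, the algorithm makes more than $cN\sqrt\kappa$ calls. This happens with probability at least $1/25$. ■

### Proof of Corollary 3

A single machine can simulate all the agents and their messages with $K\sum_im_i$ calls. By Pinsker's inequality, the resulting algorithm is accurate. The proof of Theorem 2 shows that it makes more than $cN\sqrt\kappa$ calls with positive probability on some instance. This gives (5). ■

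### Proof of Theorem 4

The admissible class grows with $\kappa$. Replacing $\kappa$ by $\min\{\kappa,\sqrt{d/C_1}\}$, we may assume $d\ge C_1\kappa^2$. In this proof, $o(1)$ is uniform under that condition.

We omit the fields. Take

$$W=\frac{S}{8\rho d},\qquad \Gamma=h(2-W),\qquad E_1^a=U_a,\qquad E_1^0=U,\qquad p_0=\nu_0.$$

Since $h\ge0$, we have $(h')^2\le2\|h''\|_\infty h$, and so $\|\nabla S\|^2\le CS/\rho^2$. Also $\|\nabla^2S\|\le C/\rho^2$. The derivatives of $\Gamma$ vanish unless $S\le16\rho d$. It follows that

$$\|\nabla\Gamma\|^2+\|\nabla^2\Gamma\|\le\frac{C}{\rho^3d}\le\frac\rho4 \tag{21}$$

when $C_1$ is large. The last part of the proof of Lemma 6 then gives Assumptions 1 and 2. Assumption 3 holds because $U_a\le U$ and $\int e^{-V_a}\le2\int e^{-U}$.

The target $p_a^*$ is proportional to $e^{V_a-U_a}\nu_a$. The factor $e^{V_a-U_a}$ lies in $[0,1]$ and equals one when $S\le8\rho d$. By (27), which needs only $\rho\to0$ and $\rho d\to\infty$, the total variation distance between $p_a^*$ and $\nu_a$ is $o(1)$.

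Stop the algorithm before it exceeds $c\sqrt\kappa$ calls. Each open point exposes at most $16\rho d$ coordinates, so $|\mathcal X|\le80cd$. The arguments for (16) and (18)–(20) now apply unchanged. On some admissible instance, the original algorithm makes more than $c\sqrt\kappa$ calls with probability at least $1/25$. ■

## Useful Lemmas

We use the following consequence of Dudley's entropy bound and Gaussian concentration (see Vershynin, 2018). Let $\Theta$ map a subset of the ball of radius $3\sqrt d$ in $\mathbb R^{2d}$ into a Euclidean space. Suppose that $\|\Theta\|\le\sigma$ and that $\Theta$ is $\sigma d^6$-Lipschitz. Then, for a standard Gaussian vector $\gamma$,

$$\mathbb E\sup|\langle\gamma,\Theta\rangle|\le C\sigma\sqrt{d\log d}. \tag{22}$$

The supremum exceeds its mean by $\sigma\sqrt d$ with probability at most $e^{-d/2}$.

The coordinates of $\Psi$ are indexed by tuples $((u_1,m_1),\dots,(u_k,m_k))$. For $y\in\mathbb R^d$, let $\Omega(y)$ be the set of tuples with $|\langle u_t,y\rangle/\ell-m_t|\le2$ for every $t$.

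**Lemma 5.** *The map $\Psi$ has the following properties.*

1. *Its derivatives of order $r\le3$ along unit vectors have norm at most $C(k/\ell)^r$.*
2. *If $\|w-y\|\le\ell/\sqrt d$, then $\Psi(w)$ is supported on $\Omega(y)$.*
3. *If $\|w-y\|\ge6\ell$, then the restriction of $\Psi(w)$ to $\Omega(y)$ has norm at most $d^{-4}$. In particular, $0\le\langle\Psi(w),\Psi(y)\rangle\le d^{-4}$.*

**Proof.** Let $u$ be uniform on $\{\pm1\}^d$. For each $u$, at most two values of $m$ contribute to $\psi$ or its derivatives. For unit vectors $v_1,\dots,v_r$, the Hölder and Khintchine inequalities give

$$\|\partial_{v_1}\cdots\partial_{v_r}\psi\|^2\le C\ell^{-2r}\,\mathbb E\prod_{t=1}^r\langle u,v_t\rangle^2\le C\ell^{-2r}.$$

The derivatives of order $r$ of $\zeta(\|w\|^2/d)$ are at most $Cd^{-r/2}\le C\ell^{-r}$. The product rule produces $(k+1)^r$ terms, which proves the first claim.

For the second claim, $|\langle u,w-y\rangle|\le\ell$ for every $u$. Moreover, $\psi_{u,m}(w)\ne0$ requires $|\langle u,w\rangle/\ell-m|<1$.

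For the third claim, put $v=w-y$. If $\psi_{u,m}(w)\ne0$ and $|\langle u,y\rangle/\ell-m|\le2$, then $|\langle u,v\rangle|\le3\ell\le\|v\|/2$. Since $\mathbb E\langle u,v\rangle^4\le3\|v\|^4$, the Paley–Zygmund inequality shows that this last event has probability at most $13/16$. By the tensor structure, the squared norm of the restriction is at most $(13/16)^k\le d^{-8}$. The inner product bound follows because $\Psi(y)$ is nonnegative, supported on $\Omega(y)$ and of norm at most one. ■

**Lemma 6.** *There is an event $\mathcal G$, depending only on $\xi$ and of probability $1-o(1)$, on which*

$$N\tau\|\nabla g_j(w)\|\le\ell,\qquad N\tau\|\nabla^2g_j(w)\|\le1/4\qquad\text{for all }j,w. \tag{23}$$

*On $\mathcal G$, the components $(E_j^a)_j$ satisfy Assumptions 1 and 2 for every $a\in\{0,1,\dots,d\}$.*

**Proof.** For $r=1,2$, apply (22) and the concentration bound to $(w,v)\mapsto\partial_v^r\Psi(w)$ on the set $\|w\|\le2\sqrt d$, $\|v\|\le1$. Lemma 5 supplies the required bounds with $\sigma=C(k/\ell)^r$. The fields vanish outside this ball. After a union bound over $j$, with probability $1-o(1)$,

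$$\|\nabla g_j\|\le G_1:=\frac{C\log^{3/2}d}{\delta},\qquad \|\nabla^2g_j\|\le G_2:=\frac{C\log^{5/2}d}{\delta^2\sqrt d} \tag{24}$$

for all $j$ and $w$. Let $\mathcal G$ be this event. By (4) and (6),

$$N\tau G_2=\frac{CN\kappa^{7/4}Q^{3/2}\log^7d}{\sqrt d}\le\frac{C}{\sqrt{\log d}},\qquad \frac{N\tau G_1}{\ell}\le\frac{C}{\log^{3/2}d}.$$

This proves (23).

Next, we bound the derivatives of $\Gamma$. They vanish unless $W\le2$, and in that case the sum over $j$ in (10) is at most $2$. Using $\|\nabla S\|\le2\sqrt d/\rho$ and $\|\nabla^2S\|\le C/\rho^2$, we obtain

$$\|\nabla\Gamma\|^2+\|\nabla^2\Gamma\|\le C\left(\frac1{\rho^4d}+\frac{G_1^2\log^2d}{\tau^2}+\frac{G_2\log d}{\tau}\right)=o(1)\,\rho. \tag{25}$$

Indeed, the first term is $O(\kappa^{-3/2})$, the second is $O(\kappa^{-1/2}/\log d)$, and the third is $O(\tau^{-2}\log d)$. In particular, $\|\nabla\Gamma\|\le1$ and $\|\nabla^2\Gamma\|\le\rho/4$.

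Finally, let $e_a$ be the $a$-th basis vector. The Hessian of the retreating wall in (13) is

$$\rho^{-2}b''\,(e_a-\nabla\Gamma)(e_a-\nabla\Gamma)^\top-\rho^{-1}b'\,\nabla^2\Gamma,$$

where $0\le b'\le1$ and $0\le b''\le2$. The first term lies between $0$ and $8\rho^{-2}I$, and the second has norm at most $1/4$. The other walls together contribute between $0$ and $2\rho^{-2}I$. With (23), this gives

$$\tfrac12I\preceq\nabla^2E_j^a\preceq\big(\tfrac32+10\rho^{-2}\big)I\preceq\tfrac\kappa2I.$$

The same bounds hold for $a=0$. By (23), the Hessians of two components differ by at most $1/2$. The fields vanish near the origin and $b'=0$ on $(-\infty,0]$, so $\nabla E_j^a(0)=0$. ■

**Lemma 7.** *The following statements hold uniformly in $a\in\{1,\dots,d\}$.*

1. *For every deterministic $f$ with $|f|\le1$, we have $\mathbb E|p_a^*(f)-\nu_a(f)|=o(1)$, uniformly in $f$.*
2. *With probability $1-o(1)$, we have $p_0\le2p_a^*$.*
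3. *The joint law of $(\xi,w^0)$ is within $o(1)$ in total variation of the following planted law. Draw $w^0\sim\nu_0(\cdot\mid\mathcal S)$ and set $\xi_j=\xi_j'+\tau\Psi(w^0)$, where the $\xi_j'$ are independent standard Gaussian vectors, independent of $w^0$.*

**Proof.** Let $\nu$ be any of $\nu_0,\nu_1,\dots,\nu_d$. Each one-dimensional factor of $\nu$ has normalizing constant at least $\sqrt{\pi/2}$, so its density is at most $0.8$. Since $b(t)\ge\max\{t-1,0\}$, every coordinate with an unmoved wall satisfies

$$\nu(w_l>-2\rho)\le0.8\Big(2\rho+\rho\int_0^\infty e^{-b(t)}dt\Big)\le3.2\rho. \tag{26}$$

Thus $S$ has mean and variance at most $3.2\rho d+1$. These coordinates also have second moment $1+o(1)$, and all coordinates have bounded fourth moments. Chebyshev's inequality gives

$$\nu(S>4\rho d)+\nu(\mathcal S^c)=o(1). \tag{27}$$

The density of $\nu$ is at most one. A ball of radius $6\ell$ therefore has $\nu$-measure at most $(72\pi e\delta^2)^{d/2}\le e^{-d}$.

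We have $\mathbb E\Lambda(w)\le1$ for all $w$. For $w,w'\in\mathcal S$,

$$\mathbb E\Lambda(w)=1,\qquad \mathbb E[\Lambda(w)\Lambda(w')]=\exp\big(N\tau^2\langle\Psi(w),\Psi(w')\rangle\big).$$

Split the pairs $(w,w')$ according to whether $\|w-w'\|\ge6\ell$. By Lemma 5 and (7),

$$\mathbb E\big|\nu(f\Lambda1_{\mathcal S})-\nu(f1_{\mathcal S})\big|^2\le\big(e^{N\tau^2d^{-4}}-1\big)+e^{N\tau^2-d}=o(1). \tag{28}$$

The target $p_a^*$ is proportional to $D_a\nu_a$, where $D_a=\Lambda e^{V_a-U_a}$. Here $0\le D_a\le\Lambda$, and $D_a=\Lambda$ wherever $\Gamma=1$. For a fixed $w\in\mathcal S$, weighting the law of $\xi$ by $\Lambda(w)$ makes the values $g_j(w)$ independent $\mathcal N(\tau,1)$ variables. Hence (11) and (27) yield

$$\mathbb E\,\nu_a\big(|D_a-\Lambda1_{\mathcal S}|\big)\le\nu_a(\mathcal S^c)+\nu_a(S>4\rho d)+Ne^{-\tau^2/32}=o(1). \tag{29}$$

Combining (27)–(29), we get $\mathbb E|\nu_a(fD_a)-\nu_a(f)|=o(1)$. This applies in particular to $f=1$. The first claim follows because

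$$|p_a^*(f)-\nu_a(fD_a)|\le|1-\nu_a(D_a)|.$$

For the second claim, $U_a\le U$ implies

$$\frac{dp_0}{dp_a^*}\le\frac{\nu_a(D_a)}{Z}\cdot\frac{\int e^{-V_a}}{\int e^{-U}}.$$

The first factor tends to one in probability, by (27)–(29). The second tends to $\int_{-\infty}^1e^{-t^2/2}dt\big/\int_{-\infty}^0e^{-t^2/2}dt<1.7$.

For the third claim, take densities with respect to the product of the Gaussian law of $\xi$ and $\nu_0$. The actual law has density $\Lambda1_{\mathcal S}/Z$, and the planted law has density $\Lambda1_{\mathcal S}/\nu_0(\mathcal S)$. Their $L^1$ distance is $\mathbb E|1-Z/\nu_0(\mathcal S)|$, which is $o(1)$ by (27) and (28). ■

**Lemma 8.** *Consider an algorithm that makes at most $Q$ calls to the reference components. With probability $1-o(1)$, the event $\mathcal G$ holds and the following is true for every $j$. Each answer point $x$ with $g_j(x)\ge\tau/4$ lies within $8\ell$ of $w^0$ or of the answer point of a call to component $j$.*

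**Proof.** By Lemma 7, we may work under the planted law. The event $\mathcal G$ still has probability $1-o(1)$. Condition on $w^0$ and on the algorithm's internal randomness.

First, we simulate the run by revealing Gaussian coordinates. To *probe* field $j$ at $y$ means to reveal the coordinates of $\xi_j'$ in $\Omega(y)$. By Lemma 5, this determines $g_j$ on the ball of radius $\ell/\sqrt d$ around $y$.

Given a call $(j,R)$, define

$$P(v)=\arg\min_w\{U(w)+R(w)-\langle v,w\rangle\},\qquad H(z)=P\big(N\tau\nabla g_j(z)\big).$$

The map $P$ does not depend on the fields, and it is 1-Lipschitz because $U+R$ is 1-strongly convex. Set $z_0=P(0)$ and $z_{t+1}=H(z_t)$. Probe field $j$ successively at $z_0,\dots,z_{t_*}$, where $t_*=\lceil\log d\rceil$.

If $H$ has exactly one fixed point in the open ball of radius $\ell/\sqrt d$ around $z_{t_*}$, return that point and the derivatives of $E_j^0$ there. Otherwise, end the simulation. Every choice in this procedure depends only on coordinates already revealed.

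On $\mathcal G$, the bounds (23) show that $H$ is a $1/4$-contraction whose image lies within $\ell$ of $z_0$. Its unique fixed point $x$ satisfies the optimality condition of (2), and $\|z_{t_*}-x\|\le\ell/d$. Thus, on $\mathcal G$, the simulation reproduces the reference run. Each probe then lies within $2\ell$ of the answer point of its call. By (7), there are at most $d$ probes.

Next, we bound the fields away from the probes. At each stage, the unrevealed coordinates of $\xi'$ are conditionally independent standard Gaussians. Consider a probe of field $j$ at $y$, and let $J\subseteq\Omega(y)$ be the set of coordinates it reveals for the first time. Define

$$\Delta=\sup_{\|w-y\|\ge6\ell}\Big|\sum_{\omega\in J}\xi'_{j,\omega}\Psi_\omega(w)\Big|.$$

Both $y$ and $J$ are determined by the past, and $\Psi(w)=0$ for $\|w\|>2\sqrt d$. Lemma 5 and (22), with $\sigma=d^{-4}$, bound the conditional mean of $\Delta$ by $Cd^{-4}\sqrt{d\log d}$. By Markov's inequality, the sum of these suprema over all probes is at most $1$ with probability $1-o(1)$.

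Now consider the moment at which an answer point $x$ is determined. For each $j$,

$$g_j(x)=\tau\langle\Psi(w^0),\Psi(x)\rangle+\sum_{\omega\ \mathrm{revealed}}\xi'_{j,\omega}\Psi_\omega(x)+\sum_{\omega\ \mathrm{unrevealed}}\xi'_{j,\omega}\Psi_\omega(x). \tag{30}$$

The last sum is conditionally a centered Gaussian variable with variance at most one. There are at most $NQ\le d$ such sums in the run. With probability $1-o(1)$, all of them are at most $\log d$.

Suppose that $x$ is at distance at least $6\ell$ from $w^0$ and from every probe of field $j$ made so far. The first term of (30) is then at most $\tau d^{-4}\le1$, by Lemma 5. The second is at most the sum of the suprema $\Delta$. On the events above,

$$g_j(x)\le2+\log d<\tau/4.$$

Hence $g_j(x)\ge\tau/4$ places $x$ within $6\ell$ of $w^0$ or of a probe of field $j$. On $\mathcal G$, such a probe is within $2\ell$ of the answer point of a call to $j$. ■

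## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026a.
- F. Chen, S. Chewi, J. Lu and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. Preprint, 2026b.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. Journal of the ACM, 2024.
- W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
- M. Gürbüzbalaban, X. Gao, Y. Hu and L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. JMLR, 2021.
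- J. E. Johndrow, N. S. Pillai and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.
- Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
- H. Li, Z. Lin and Y. Fang. Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. JMLR, 2022.
- T. Nagapetyan, A. B. Duncan, L. Hasenclever, S. J. Vollmer, L. Szpruch and K. Zygalakis. The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692, 2017.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
- A. Parayil, H. Bai, J. George and P. Gurram. Decentralized Langevin dynamics for Bayesian learning. NeurIPS, 2020.
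- N. S. Pillai, A. Smith and A. Zaman. No free lunch for stochastic gradient Langevin dynamics. arXiv:2412.01952, 2024.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- Source. *Proofs of Theorems*: the convergence analysis of GT-DULA from which this work starts.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
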